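Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE RATE OF STEEPEST DESCENT IN TERMS OF THE MOMENTS OF THE INITIAL RESIDUAL

In this note the upper spectral bound in Kantorovich's estimate for steepest descent [1] is replaced by a non-decreasing sequence formed from the moments of the initial residual. The terms of this sequence never exceed that bound. The new inequality holds after any number of steps and asks of the moments only that they be finite, so the operator may be unbounded. We prove it also for the $s$-step method, with an extra factor not exceeding 24, and show that the order of the moments used cannot grow more slowly.

Let $A\ge\alpha>0$ be a self-adjoint operator in a real Hilbert space of finite or infinite dimension. The solution $\bar f$ of $Af=\varphi$ minimizes $I(f)=(Af,f)-2(f,\varphi)$. Put
$$g_k=Af_k-\varphi,\qquad E_k=I(f_k)-I(\bar f)=(A^{-1}g_k,g_k).$$
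In the $s$-step process (restarted conjugate gradients), $f_{k+1}$ minimizes $I$ on $f_k+\operatorname{span}(g_k,Ag_k,\dots,A^{s-1}g_k)$. For $s=1$ this is the method of [1]. Its form with two operators $H,T$ corresponds to $A=T^{-1}H$ and the scalar product $(Tf,g)$.

We suppose throughout that $g_0$ lies in the domain of every power of $A$, which is automatic for bounded $A$, and write
$$M_j=((A-\alpha)^jg_0,g_0).$$
The trivial case $g_1=0$ is excluded.

For $s=1$ and $A\le\beta$, Kantorovich's estimate is $E_n\le E_0\bigl(\frac{\beta-\alpha}{\beta+\alpha}\bigr)^{2n}$. Without any upper bound on $A$ we shall obtain
$$E_n\le E_0\prod_{k=0}^{n-1}\Bigl(\frac{\beta_k-\alpha}{\beta_k+\alpha}\Bigr)^2,\qquad \beta_k=\alpha+\Bigl(\frac{M_{4k+5}}{M_{4k+1}}\Bigr)^{1/4}.\tag{1}$$
For arbitrary $s$, with $N=4s^2$ and $T_s$ the Chebyshev polynomial, we shall obtain
$$E_n\le 24^{\sqrt{\alpha/\beta_{0,s}}}\,E_0\prod_{k=0}^{n-1}T_s\Bigl(\frac{\beta_{k,s}+\alpha}{\beta_{k,s}-\alpha}\Bigr)^{-2},\qquad \beta_{k,s}=\alpha+\Bigl(\frac{M_{N(k+1)}}{M_{Nk}}\Bigr)^{1/N}.\tag{2}$$
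Both sequences are non-decreasing in $k$, because $\log M_j$ is convex in $j$.

The two proofs follow one plan. Let $\nu_k$ be the spectral measure of $A-\alpha$ at $g_k/\|g_k\|$, a probability measure on $[0,\infty)$. Let $\pi_k$ be its monic orthogonal polynomial of degree $s$, and put $D_k=\int\pi_k^2\,d\nu_k$. The minimum condition gives
$$g_{k+1}=\frac{\pi_k(A-\alpha)}{\pi_k(-\alpha)}\,g_k,\qquad d\nu_{k+1}=\frac{\pi_k^2}{D_k}\,d\nu_k.\tag{3}$$
For any monic $p$ of degree $s$ we have $D_k=\int p\pi_k\,d\nu_k$, and Schwarz's inequality yields $\int p^2d\nu_{k+1}\ge D_k$. Thus $0<D_0\le D_1\le\cdots$, and the process never terminates. Define $b_k>0$ by
$$D_k=4(b_k/4)^{2s}.$$
We first show that the $k$-th step obeys the classical estimate for the interval $[\alpha,\alpha+b_k]$:
$$E_{k+1}/E_k\le T_s(1+2\alpha/b_k)^{-2}.\tag{4}$$
We then bound the product $b_0\cdots b_{n-1}$ by means of one high moment.

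These two facts are combined by concavity. Suppose that $0<c_0\le c_1\le\cdots$ and that $b_0\cdots b_{n-1}\le\kappa\,c_0\cdots c_{n-1}$ for every $n\ge1$. For an increasing, concave, differentiable $\psi$, summation by parts gives
$$\sum_{k<n}\bigl[\psi(\log b_k)-\psi(\log c_k)\bigr]\le\sum_{k<n}\psi'(\log c_k)\log\frac{b_k}{c_k}\le\psi'(\log c_0)\log\kappa.\tag{5}$$
Unless stated otherwise, $\psi(u)=-2\log T_s(1+2\alpha e^{-u})$. Writing $\sinh^2\theta=\alpha e^{-u}$ with $\theta>0$, we have $\psi=-2\log\cosh 2s\theta$ and
$$0<\psi'(u)=2s\tanh\theta\,\tanh 2s\theta\le 2s\sqrt{\alpha/(\alpha+e^u)}.\tag{6}$$
This derivative decreases as $u$ increases, so (5) applies.

**1. Linear Equations: the One-Step Process.** Here $\pi_k=x-\tau$, where $\tau$ is the mean of $\nu_k$. The number $D_k$ is the variance of $\nu_k$, and $b_k=2\sqrt{D_k}$. Denote by $\langle\cdot\rangle$ the mean with respect to the probability measure $x\,d\nu_k/\tau$, and put $\rho=\langle x\rangle$. Then $D_k=\tau(\rho-\tau)$, whence $0<\tau<\rho$ and $b_k\le\rho$.

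Let $\mu=\int(\alpha+x)^{-1}d\nu_k$. By Jensen's inequality,
$$1-\alpha\mu=\tau\langle(\alpha+x)^{-1}\rangle\ge\frac{\tau}{\alpha+\rho}.$$
Consequently
$$\frac{E_{k+1}}{E_k}=1-\frac1{(\alpha+\tau)\mu}\le\frac{D_k}{\alpha^2+\alpha\rho+D_k}\le\Bigl(\frac{b_k}{b_k+2\alpha}\Bigr)^2,$$
which is (4).

Now let $j\ge0$, and let $z_+,z_-$ be the positive and negative parts of $z=x-\tau$. We have $b_k^4=16\tau^2(\rho-\tau)^2$, $\;4\tau z_+\le x^2$ and $0<\rho-\tau\le\langle z_+\rangle$. Hence
$$b_k^4\langle x^jz_+^2\rangle\le(\rho-\tau)^2\langle x^{j+4}\rangle\le\langle z_+^2\rangle\langle x^{j+4}\rangle.$$
Wherever $z_-\ne0$ we have $x<\rho$, so that
$$b_k^4\langle x^jz_-^2\rangle\le\rho^{j+4}\langle z_-^2\rangle\le\langle z_-^2\rangle\langle x^{j+4}\rangle.$$
Put $R_j(k)=\int x^{j+1}d\nu_k\big/\int x\,d\nu_k$. By (3), $R_j(k+1)=\langle x^jz^2\rangle/\langle z^2\rangle$. Adding the two inequalities therefore gives
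$$b_k^4\,R_j(k+1)\le R_{j+4}(k).$$
We apply this $n$ times, starting from $R_0(n)=1$, and find
$$b_0\cdots b_{n-1}\le(M_{4n+1}/M_1)^{1/4}=\prod_{k<n}(\beta_k-\alpha).\tag{7}$$
Inequalities (4) and (5), with $c_k=\beta_k-\alpha$ and $\kappa=1$, now prove the first result.

**Theorem 1.** *Let $A\ge\alpha>0$, let all $M_j$ be finite, and let $s=1$. Then (1) holds for every $n$.*

If $A\le\beta$, then $\beta_k\le\beta$, so (1) contains Kantorovich's estimate. Every factor in (1) is strictly smaller than his, unless $g_0$ is a sum of eigenvectors belonging to $\alpha$ and $\beta$.

**2. Linear Equations: the $s$-Step Process.** Put $r=2s$, so that $N=r^2$, and write $x=y^2$. Let $\tilde\nu_k$ be the even measure on the $y$-axis whose image is $\nu_k$. Its support has at least $r+1$ points. Its monic orthogonal polynomials satisfy
$$S_{l+1}=yS_l-\zeta_lS_{l-1},\qquad h_l:=\int S_l^2\,d\tilde\nu_k=\zeta_1\cdots\zeta_l>0\qquad(1\le l\le r),$$
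with $S_0=h_0=1$ and $S_1=y$. Moreover $S_r(y)=\pi_k(x)$ and $h_r=D_k$. Let $J_l$ be the symmetric tridiagonal matrix of order $l$ with zero diagonal and adjacent entries $\sqrt{\zeta_1},\dots,\sqrt{\zeta_{l-1}}$. Its eigenvalues are the zeros of $S_l$. Gauss's rule, which replaces $\int F\,d\tilde\nu_k$ by $F(J_l)_{11}$, is exact for polynomials of degree at most $2l-1$.

*The estimate of one step.* Put $a=\sqrt\alpha$. Let $U_l=\det(a-iJ_l)$, and let $V_l$ be the minor obtained by deleting the first row and column. Both sequences satisfy $X_{l+1}=aX_l+\zeta_lX_{l-1}$, with $U_0=V_1=1$, $U_1=a$, $V_0=0$. It follows that
$$S_l(ia)=i^lU_l,\qquad V_{r+1}U_r-V_rU_{r+1}=D_k.$$
Apply Gauss's rule to the polynomial $[1-S_l(y)^2/S_l(ia)^2]/(a^2+y^2)$. By symmetry and Cramer's rule, for $1\le l\le r+1$,
$$\int\frac{d\tilde\nu_k}{a^2+y^2}=\frac{V_l}{aU_l}+\frac{(-1)^l}{U_l^2}\int\frac{S_l^2\,d\tilde\nu_k}{a^2+y^2}.$$
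The left side is $E_k/\|g_k\|^2$. The last term equals $E_{k+1}/\|g_k\|^2$ for $l=r$, and is non-positive for $l=r+1$. Therefore
$$\frac{E_{k+1}}{E_k}\le1-\frac{V_rU_{r+1}}{U_rV_{r+1}}=\frac{D_k}{U_rV_{r+1}}.\tag{8}$$

The last quotient is unchanged when $\alpha$ and all $\zeta_l$ are multiplied by the same positive number. We may thus take $b_k=4$, that is, $\zeta_1\cdots\zeta_r=4$, and write $a=2\sinh\theta$. Now $U_r$ is a polynomial in $\zeta_1,\dots,\zeta_{r-1}$ with non-negative coefficients, and $V_{r+1}$ is the same polynomial in $\zeta_r,\dots,\zeta_2$. Hence $\log(U_rV_{r+1})$ is convex in the variables $\log\zeta_l$. We show that under the constraint its minimum is attained at $\zeta=(2,1,\dots,1,2)$.

Let $F_l$ and $L_l$ solve $X_{l+1}=aX_l+X_{l-1}$ with $F_0=0$, $F_1=1$ and $L_0=2$, $L_1=a$. At the point indicated, $U_r=V_{r+1}=L_r=2\cosh r\theta$. The coefficient of $\zeta_l$ in either determinant is the product of the principal minors on the two sides of the corresponding pair of rows. At that point, for $1\le l\le r$, this gives
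$$\zeta_l\frac{\partial}{\partial\zeta_l}\log(U_rV_{r+1})=\frac{L_{l-1}F_{r-l}+L_{r-l}F_{l-1}}{L_r}=\frac{2F_{r-1}}{L_r}.$$
The value does not depend on $l$, so by convexity the point is a constrained minimum. Thus $U_rV_{r+1}\ge4\cosh^2r\theta$, and (8) gives (4).

*The growth of $\pi_k$ near and beyond its largest zero.* Put $P_k=h_1\cdots h_{r-1}$, and let $z_k$ be the largest zero of $\pi_k$. For $y>\sqrt{z_k}$ set $q_l=S_{l+1}(y)/(yS_l(y))$, $0\le l<r$. These numbers are positive by the interlacing of zeros. Also $q_0=1$, and the recurrence reads $\zeta_l=y^2q_{l-1}(1-q_l)$. Therefore
$$P_k\,|\pi_k(x)|=y^N\prod_{l=1}^{r-1}[q_l(1-q_l)]^{r-l}\le2^{r-N}x^{N/2}.$$

The resulting bound persists a little to the left of $z_k$. Put
$$\lambda=1-\frac1{2N},\qquad\text{so that}\qquad \tfrac34\le\lambda^{N/2}\le e^{-1/4}<\tfrac45.$$
For $\lambda z_k\le x\le z_k$ compare $x$ with $x'=(1+2/N)z_k$. Every zero $t$ of $\pi_k$ satisfies $|x-t|\le x'-t$, and $|x-z_k|\le(x'-z_k)/4$. Thus $|\pi_k(x)|\le\pi_k(x')/4$, while $(x'/x)^{N/2}\le4e/3<4$. We conclude that
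$$P_k|\pi_k(x)|\le2^{r-N}x^{N/2}\qquad(x\ge\lambda z_k).\tag{9}$$

Let $\hat S_l,\hat h_l$ denote the polynomials and squared norms belonging to $\tilde\nu_{k+1}$. Since $\hat S_lS_{r-l}$ is monic of degree $r$,
$$D_k^2=\Bigl(\int\hat S_lS_r\cdot S_{r-l}\,d\tilde\nu_k\Bigr)^2\le D_k\,\hat h_l\,h_{r-l}.$$
Multiplying over $1\le l<r$ gives $P_kP_{k+1}\ge D_k^{r-1}$. As $D_k^r=4^{r-N}b_k^N$, it follows from (9) that
$$\frac{|\pi_k(x)\pi_{k+1}(x)|}{D_k}\le\Bigl(\frac x{b_k}\Bigr)^N\qquad\bigl(x\ge\lambda\max(z_k,z_{k+1})\bigr).\tag{10}$$

*The product of the $b_k$.* Let $\rho_k=\|J_{r+1}\|^2$, the matrix being that of $\tilde\nu_k$. Then $\zeta_l\le\rho_k$ for $l\le r$, and the zeros of $S_1,\dots,S_{r+1}$ lie in $[-\sqrt{\rho_k},\sqrt{\rho_k}]$. Apply Gauss's rule with $r+1$ nodes to the square of the monic Chebyshev polynomial of degree $r$ for this interval. It gives $D_k\le4(\rho_k/4)^r$, that is, $b_k\le\rho_k$.

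Fix $n\ge1$, and choose $m<n$ for which $\rho:=\rho_m$ is greatest. Put $j=N(n-m)-r$, so that $j\ge N/2$. Then
$$\prod_{k<n}b_k^N\le b_m^r\,\rho^j\prod_{k<m}b_k^N.\tag{11}$$
The top eigenvector of $J_{r+1}$ at step $m$ furnishes a polynomial $p(y)$ of degree at most $r$ with
$$\int p^2d\tilde\nu_m=1,\qquad\int yp^2d\tilde\nu_m=\sqrt\rho.\tag{12}$$
By Jensen's inequality $\int x^jp^2d\tilde\nu_m\ge\rho^j$. The region $x<\lambda\rho$ contributes at most $\lambda^j\rho^j\le\frac45\rho^j$, and so
$$\rho^j\le5\int_{x\ge\lambda\rho}x^jp^2\,d\tilde\nu_m.\tag{13}$$

Let $x\ge\lambda\rho$. Then $|x-t|\le x$ for $0\le t\le\rho$. As the zeros of $S_l$ are symmetric, $|S_l(y)|\le|y|^l$ for $l\le r$ at each of the steps $k<n$. At step $m$ we have also $1/h_l=\zeta_{l+1}\cdots\zeta_r/D_m\le\rho^{r-l}/D_m$. Expanding $p$ in the $S_l$ and using $b_m^r/D_m=4^{r-1}$, we get
$$b_m^r\,p^2\le b_m^r\sum_{l=0}^r\frac{S_l^2}{h_l}\le(r+1)\,4^{r-1}\lambda^{-r}x^r.\tag{14}$$
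Next, if $m\ge1$, formula (3) gives
$$\frac{d\nu_m}{d\nu_0}=\frac{|\pi_0\pi_{m-1}|}{D_{m-1}}\prod_{k<m-1}\frac{|\pi_k\pi_{k+1}|}{D_k}.$$
To the product we apply (10). In the first factor we use $|\pi_0\pi_{m-1}|\le x^r$ and $b_{m-1}\le x/\lambda$. The result is
$$\frac{d\nu_m}{d\nu_0}\prod_{k<m}b_k^N\le4^{r-1}\lambda^{r-N}x^{Nm},\tag{15}$$
which is evidently true for $m=0$ as well.

Substitute (13), (14) and (15) in (11). Since $j+r+Nm=Nn$ and $\lambda^{-N}\le16/9$,
$$\prod_{k<n}b_k^N\le\frac59(r+1)\,16^r\,\frac{M_{Nn}}{M_0}\le24^r\prod_{k<n}(\beta_{k,s}-\alpha)^N.$$
We may therefore use (5) with $c_k=\beta_{k,s}-\alpha$ and $\kappa=24^{1/r}$. Together with (4) and (6) this proves the second result.

**Theorem 2.** *Let $A\ge\alpha>0$ and let all $M_j$ be finite. Then (2) holds for every $s$ and every $n$.*

**3. Systems of $s+2$ Algebraic Equations.** At each step the order of the moments in (1) and (2) advances by $4s^2$. To see that this is necessary, fix $\alpha>0$, $0<N'<4s^2$ and $j_0\ge0$, and try the numbers
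$$\beta_k'=\alpha+\bigl(M_{N'(k+1)+j_0}/M_{N'k+j_0}\bigr)^{1/N'}.$$

Let $0=x_0<\dots<x_s=1$ be the points where $T_s(2x-1)=\pm1$, and put $\omega(x)=\prod(x-x_i)$. For a measure with positive weights $w_i$ at these points, orthogonality makes $w_i\pi(x_i)$ proportional to $1/\omega'(x_i)$. The weights after one step are then proportional to $1/(w_i\omega'(x_i)^2)$, so two steps restore the measure. Let $\nu^*$ have weights proportional to $1/|\omega'(x_i)|$. Its polynomial $\pi$ is a multiple of $T_s(2x-1)$. Thus $\nu^*$ is fixed by (3), and for it
$$E_{k+1}/E_k=Q:=T_s(1+2\alpha)^{-2}.$$

The derivative of $T_s(2x-1)^2$ at $x=1$ is $4s^2$. We can therefore choose $\Lambda>1$ and $G$ with
$$T_s(2\Lambda-1)^2>G>\Lambda^{N'}.$$
Consider the diagonal system with $\nu_0=(1-\eta)\nu^*+\eta\delta_\Lambda$, where $\eta>0$ is small. Let $\eta_k$ be the mass of $\nu_k$ at $\Lambda$. Constants below do not depend on $\eta$.

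The map (3) is a smooth function of the $s+2$ weights near $\nu^*$. Hence there is a closed neighbourhood $\Omega$ of $\nu^*$ such that $\nu_k\in\Omega$ implies
$$\eta_{k+1}\ge G\eta_k,\qquad\eta_{k+2}\ge G^2\eta_k,\qquad|\nu_{k+2}-\nu_k|\le C\eta_k.$$
Both $\nu_0$ and $\nu_1$ are within $O(\eta)$ of $\nu^*$. Summing a geometric progression, we get $|\nu_k-\nu^*|\le C'\eta_{k-1}$ whenever $\nu_0,\dots,\nu_{k-1}\in\Omega$. So, for a sufficiently small fixed $\eta^*>0$, the measures remain in $\Omega$ up to and including the first index $m$ with $\eta_m\ge\eta^*$. In particular $m\le\log(1/\eta)/\log G$.

The minimum condition gives $E_{k+1}=(A^{-1}g_{k+1},p(A)g_k)$ for every $p$ of degree at most $s$ with $p(0)=1$. Taking for $p$ the polynomial that carries $g_{k+1}$ into $g_{k+2}$, we find
$$E_{k+1}=(A^{-1}g_{k+2},g_k)\le\sqrt{E_{k+2}E_k},$$
with equality only if $\nu_{k+2}=\nu_k$. The ratios $E_{k+1}/E_k$ are thus non-decreasing. Equality is impossible on the compact part of $\Omega$ where the mass at $\Lambda$ is at least $\eta^*$. Hence the ratio increases from $k=m$ to $k=m+1$ by at least a fixed factor $1+\sigma>1$, and
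$$E_n/E_0\ge(Q+O(\eta))^n(1+\sigma)^{n-m-1}.$$
Take $n=\lfloor\log(1/\eta)/(N'\log\Lambda)\rfloor$. As $\eta\to0$ we have $n\eta\to0$ and $n-m\to\infty$, so $E_n/(E_0Q^n)\to\infty$.

On the other hand, the mass at $x=1$ is bounded below, so $M_{j+N'}/M_j\le1+C\eta\Lambda^j$. The sum over $k<n$ of the positive parts of $\log(\beta_k'-\alpha)$ is therefore bounded. By (6), the product in (2) formed with the $\beta_k'$ is $O(Q^n)$. We have proved the following.

**Theorem 3.** *Let $s\ge1$, $\alpha>0$, $0<N'<4s^2$, $j_0\ge0$ and $K>0$. There are a system of order $s+2$ with least eigenvalue $\alpha$, an initial vector and an index $n$ for which*
$$E_n>KE_0\prod_{k<n}T_s\Bigl(\frac{\beta_k'+\alpha}{\beta_k'-\alpha}\Bigr)^{-2}.$$

The measure $\nu^*$ itself shows that some factor greater than 1 is needed in (2). We do not assert that 24 is the best constant.

**4. Equations with Unbounded or Semi-Definite Operators.** Suppose that $g_0$ is a quasi-analytic vector, that is,
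$$\sum_{j\ge1}\|A^jg_0\|^{-1/j}=\infty.\tag{16}$$
We have $M_{2j}\le\|A^jg_0\|^2$, and Carleman's inequality gives
$$\sum_{j\ge1}(M_0/M_j)^{1/j}\le e\sum_{j\ge0}M_j/M_{j+1}.$$
So the last series diverges. Its terms are non-increasing, and therefore $\sum1/\beta_k$ and $\sum1/\beta_{k,s}$ diverge too. The products in (1) and (2) then tend to zero. Since $\alpha\|f_n-\bar f\|^2\le E_n$, *for $A\ge\alpha>0$ condition (16) implies $f_n\to\bar f$, whatever the value of $s$.*

For $s=1$ we can also allow $\alpha=0$, which covers equations of the first kind. Let $A\ge0$ and suppose that a solution $\bar f$ exists. Put $e_k=f_k-\bar f$, so that $E_k=(g_k,e_k)$. With $\varepsilon_k=(g_k,g_k)/(Ag_k,g_k)$ we have $e_{k+1}=e_k-\varepsilon_kg_k$ and
$$E_k-E_{k+1}=\varepsilon_k\|g_k\|^2,\qquad\|g_{k+1}\|=\tfrac12\varepsilon_kb_k\|g_k\|,\qquad\|e_k\|^2-\|e_{k+1}\|^2=\varepsilon_k(E_k+E_{k+1}).$$
Thus $\|e_k\|$ decreases, and
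$$E_kE_{k+1}\le\|e_0\|^2\|g_k\|\|g_{k+1}\|=\tfrac12b_k\|e_0\|^2(E_k-E_{k+1}).$$
The proof of (7) did not use $\alpha>0$. By (5) with $\psi(u)=-e^{-u}$, we have $\sum_{k<n}1/b_k\ge\sum_{k<n}1/\beta_k$. Hence, with $\beta_k$ formed for $\alpha=0$,
$$\frac1{E_n}\ge\frac1{E_0}+\frac2{\|f_0-\bar f\|^2}\sum_{k<n}\frac1{\beta_k}.\tag{17}$$

For $k<m$ we have $|(g_k,e_m)|\le\sqrt{E_kE_m}\le E_k$. Therefore, for $n<m$,
$$\|e_n-e_m\|^2\le\|e_n\|^2-\|e_m\|^2+2\sum_{k=n}^{m-1}\varepsilon_kE_k\le3(\|e_n\|^2-\|e_m\|^2),$$
and $e_n$ converges. Under (16), inequality (17) gives $A^{1/2}e_n\to0$, so the limit lies in the kernel of $A$. Thus *for a solvable equation with $A\ge0$, condition (16) implies that the one-step process converges in norm to a solution.*

**5. An Elliptic Equation in the Plane.** In [1] an elliptic problem requires the solution of Poisson's equation at each step. For sufficiently smooth data the process can be run directly in $L^2$. Consider
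$$-\Delta u+u=\varphi\quad\text{in }\mathbb R^2,\qquad u_0=0,\qquad|\hat\varphi(\xi)|^2=\exp(-|\xi|^{2/\gamma}),\quad\gamma>0.$$
Here $\alpha=1$, the measure $\nu_0$ has density proportional to $\exp(-x^{1/\gamma})$, and $M_j/M_0=\Gamma(\gamma j+\gamma)/\Gamma(\gamma)$.

For $\gamma=1$, which includes a Gaussian $\varphi$, we have $\beta_k-1\le4k+4$. Theorem 1 gives, for $s=1$,
$$E_n\le E_0\prod_{k<n}\Bigl(\frac{4k+4}{4k+6}\Bigr)^2\le\frac{E_0}{n+1}.$$
In general $\beta_{k,s}\sim(4\gamma s^2k)^\gamma$. So Theorem 2 gives $E_n\to0$ for $\gamma\le1$ and every fixed $s$. For $\gamma<1$ it gives
$$\log\frac{E_0}{E_n}\ge(1+o(1))\,\frac{(4s^2n)^{1-\gamma}}{\gamma^\gamma(1-\gamma)}.$$

Now let $\gamma>1$; constants may depend on $s$ and $\gamma$. By (3) and (12), $\rho_k$ is at most the mean of a probability density $W(x)\exp(-x^{1/\gamma})$ on $[0,\infty)$, where $W$ is a polynomial of degree at most $d=r(k+1)$. Put $X=d^\gamma$. Then $\int_0^XW\,dx\le e^d$. Expansion in Legendre polynomials on $[0,X]$ gives, for $t\ge1$,
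$$XW(tX)\le(d+1)^2(4t)^de^d\le(16et)^d.$$
The region $x>RX$ thus contributes to the mean at most
$$X\int_R^\infty t\,\bigl(16et\,e^{-t^{1/\gamma}}\bigr)^d\,dt,$$
which is less than $X$ for a large fixed $R$. Hence $\rho_k\le C(k+1)^\gamma$.

A monic polynomial of degree $l$ satisfies $\int_0^Yp^2dx\ge Y(Y/4)^{2l}$, by the minimum property of Legendre polynomials. Taking $Y=n^\gamma$, we find
$$D_{n-1}^n\ge\prod_{k<n}D_k=\int\prod_{k<n}\pi_k^2\,d\nu_0\ge c\,e^{-n}(n^\gamma/4)^{rn}.$$
So $\zeta_1\cdots\zeta_r=D_k\ge c(k+1)^{\gamma r}$. Each $\zeta_l$ is at most $\rho_k$, and hence each is at least $c(k+1)^\gamma$. The zeros of $\pi_k$ are positive, are at most $\rho_k$, and have product $\zeta_1\zeta_3\cdots\zeta_{r-1}$. They too are therefore at least $c(k+1)^\gamma$.

The reciprocals of all these zeros have a finite sum. Consequently $\prod_{k<n}\pi_k(x)/\pi_k(-1)$ stays above a positive constant on a fixed interval $[0,c']$, and $\inf E_n>0$. Thus *for this family of data and any fixed $s$, $E_n\to0$ if and only if $\gamma\le1$*, which is exactly when the right side of (2) tends to zero. We do not claim that (16) is necessary for every individual $g_0$.

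We close with the relation to earlier work. The $s$-step process is due to Kantorovich [2], and its Chebyshev estimate for a bounded spectrum to Birman [3]. The transformation (3), the monotonicity properties used above and the period two on $s+1$ points go back to Akaike [4] and Forsythe [5]. Pronzato, Wynn and Zhigljavsky [6] developed the asymptotic theory of the one-step process for bounded operators. Velikanov and Yarotsky [7] obtained rates governed by the lower end of the spectrum. Unbounded operators were treated by a change of norm in [1] and by Lee and Nashed [8]. Closest to section 4 is the work of Caruso and Michelangeli [9], who proved convergence of conjugate gradients without restarts for quasi-analytic data.

Several tools are classical. Inequality (8) is the comparison of the Gauss and Gauss–Radau rules [10], and the substitution preceding (9) comes from the theory of canonical moments [11]. Inequality (5) is the Tomić–Weyl majorization argument, and the proof that $e_n$ is a Cauchy sequence follows a familiar pattern (cf. [12]). To our knowledge, estimates (1), (2) and (17), and the optimality of the order $4s^2$, are new.
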